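# The IMM filter is asymptotically exact for switching Markov state-space models with a slow state

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact filter of a Switching Markov State-Space Model (SMSSM) with $\kappa$ regimes mixes $\kappa^t$ Kalman filters. The Interacting Multiple Model (IMM) filter keeps only $\kappa$. We prove that it is asymptotically exact when the state is slow, that is, when its drift and noise per step are of a small order $\varepsilon$ relative to the sensor noise. We assume nondegenerate noises, positive transition probabilities, an initial covariance of order $\varepsilon$, an observable averaged model, and either a state with uniformly sub-Gaussian tails or a state matrix common to all regimes. The regimes need not be distinguishable.

Up to powers of $\log(T/\varepsilon)$, the expected total variation error of the filter is $O(\sqrt\varepsilon)$ at every time $t\le T$, and this exponent is sharp. Up to the same factors, the law defined by the IMM likelihood is within $O(\varepsilon\sqrt T)$ of the true law, and the same bound holds on average for Bayesian parameter inference and order selection. In contrast, on a scalar example, a Rao-Blackwellised particle filter with multinomial resampling at every step keeps an error bounded away from zero with as many as $\varepsilon^{-1}/\log^3(1/\varepsilon)$ particles.

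**Keywords:** Switching Markov state-space model, Interacting multiple model filter, Assumed density filtering, Particle filter, Order selection, State of charge

## 1. Introduction

A SMSSM is a linear Gaussian model whose coefficients are driven by a hidden Markov chain $S_t$. Such models are standard in target tracking and econometrics. Both the likelihood and the conditional law of the state $X_t$ are sums over $\kappa^t$ regime sequences. A widely used remedy is the IMM filter of Blom and Bar-Shalom [2], which replaces mixtures by Gaussians with the same first two moments at every step. Its reputation for accuracy rests mainly on simulations (see for instance [3]).

Our starting point is [1], where the State of Charge (SoC) of a battery is modeled by a SMSSM. That paper lists the IMM filter among the suboptimal methods and treats three of its four basic problems with particles. Its model has a feature that it does not exploit: in one step, the state moves very little compared with the sensor noise. We call $\varepsilon$ the size of this move and show that, as $\varepsilon\to0$, the unmodified IMM filter solves the same three problems.

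The results hold under the assumptions listed in the abstract, which are made precise in Section 2. Below, $p$ is the smallest transition probability, $L=p^{-1}+\log(T/\varepsilon)$, and $k$ is an absolute constant.

1. **Online state inference:** At every $t\le T$, the IMM law of $(S_t,X_t)$ is at expected total variation distance $O(L^k\sqrt\varepsilon)$ from the exact conditional law (Theorem 1). The horizon may thus be exponential in a small power of $1/\varepsilon$, and unit roots are allowed.
2. **Off-line parameter inference:** The IMM likelihood is the density of a law at distance $O(L^k\varepsilon\sqrt T)$ from the true law of the observations (Theorem 2).
3. **Order selection:** For any prior on models that satisfy the assumptions uniformly, the posterior of $\kappa$ and of the parameters computed from the IMM likelihood has expected error $O(L^k\varepsilon\sqrt T)$ (Theorem 2).

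In this limit the regime may remain uncertain at all times, while the filter memory grows like $1/\varepsilon$. Neither detecting the regime nor truncating its history is therefore available as a method of proof.

Earlier analyses of the IMM filter concern approximate performance prediction [4], regime detection [5] and stability [6]. We know of no earlier proof that its output converges to the exact filter while the regimes remain uncertain.

The closest result is due to Goggin [7] and was made quantitative by Banerjee and Gurvich [8]. For a slow scalar state with i.i.d. non-Gaussian noises, they show that a Kalman filter applied to score-transformed data has asymptotically minimal mean squared error. The bounds of [8] allow general smooth noise densities and hold in steady state. They do not cover Markov regimes, the posterior distribution or the likelihood.

Opper [9] argued that Gaussian moment matching is efficient for a static parameter and i.i.d. data. Boyen and Koller [10] introduced the idea of balancing projection errors against a contraction, for finite state spaces and with an assumed bound on each error. Del Moral and Gerber [11] give general time-uniform perturbation bounds, with constants that depend on the model. Here the forgetting rate vanishes with $\varepsilon$, so that dependence is the main issue.

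Our proof uses Lindeberg's cancellation to show that one merging step costs $\varepsilon^{3/2}$. Errors then contract at rate $\varepsilon$ in a $\chi^2$ norm (see [12] for variance decay in filter stability). The key point is to compute this contraction along the *approximate* filter, which is Gaussian in each regime, and under the law that this filter assigns to the data.

Section 2 gives the model and the algorithm. Sections 3 and 4 bound one merging error and its propagation. Section 5 shows that the filter does not lose track of the state. Sections 6 and 7 deduce the two theorems. Section 8 contains the lower bounds, Section 9 treats the battery model, and Section 10 discusses the limitations.

## 2. Switching Markov State-Space Models with a slow state

Let $S_t$ be a Markov chain on $\{1,\dots,\kappa\}$ with transition matrix $P$ and any initial law $\Pi$. The state $X_t\in\mathbb R^d$ and the observation $Y_t\in\mathbb R^q$ satisfy, for $1\le t\le T$,

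$$X_t=A(S_t)X_{t-1}+B(S_t)u_t+\omega_t,\qquad Y_t=C(S_t)X_t+D(S_t)u_t+v_t. \tag{1}$$

The inputs $u_t$ are deterministic. Given the chain, the variables $X_0\sim\mathcal N(x_0,V_0)$, $\omega_t\sim\mathcal N(0,Q(S_t))$ and $v_t\sim\mathcal N(0,R(S_t))$ are independent.

Let $\mathcal F_t$ be generated by $Y_{1:t}$. The exact filter $\eta_t$ is the law of $(S_t,X_t)$ given $\mathcal F_t$, and $x_t^*=\mathbb E[X_t\mid\mathcal F_t]$.

### 2.1. Assumptions

Fix $K\ge1$ and $0<\varepsilon\le 1/(2K)$, and put $n=\lfloor K/\varepsilon\rfloor$. We write $\bar A,\bar B,\bar C$ for averages under the stationary law $\pi$ of $P$. Inequalities involving $i$ or $t$ are required for all regimes $i$ and all $t\le T$.

* **(A1)** $p=\min_{i,j}P(i,j)>0$.
* **(A2)** $\|C(i)\|\le K$ and $K^{-1}I\le R(i)\le KI$.
* **(A3)** $\|A(i)-I\|\le K\varepsilon$, $\;|B(i)u_t|\le K\varepsilon$, $\;K^{-1}\varepsilon^2I\le Q(i)\le K\varepsilon^2I$, and $K^{-1}\varepsilon I\le V_0\le K\varepsilon I$.
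* **(A4)** Either $A(i)$ does not depend on $i$, or $\mathbb E\exp(|X_t|^2/K)\le K$.
* **(A5)** Either $T\le n$, or $\mathcal O:=\varepsilon\sum_{l=1}^n(\bar C\bar A^l)^\top\bar C\bar A^l\ge K^{-1}I$.

The offsets $D(i)u_t$ are unrestricted. Suppose that $A(i)=I+\varepsilon F(i)$, with $F$, $C$ and $P$ fixed and $(\bar F,\bar C)$ observable. Then (A5) holds for large $K$ and small $\varepsilon$.

### 2.2. The IMM filter

Let $\varphi(\cdot\,;m,V)$ denote the Gaussian density.

**Algorithm 1** ([2]). Start from $\mu_0=\Pi$, $m_0(i)=x_0$ and $V_0(i)=V_0$. For $t=0,1,\dots$:

1. *Merging.* Put $\mu^\circ_t(j)=\sum_i\mu_t(i)P(i,j)$ and $w_t(i|j)=\mu_t(i)P(i,j)/\mu_t^\circ(j)$. Let $m_t^\circ(j)$ and $V_t^\circ(j)$ be the mean and covariance of $\sum_iw_t(i|j)\,\mathcal N(m_t(i),V_t(i))$.
2. *Kalman step.* For each $j$, run one Kalman step of regime $j$ from $(m_t^\circ(j),V_t^\circ(j))$. This gives $(m_{t+1}(j),V_{t+1}(j))$, an innovation $e_{t+1}(j)$ and an innovation covariance $\Gamma_{t+1}(j)$.
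3. *Reweighting.* Put $\mu_{t+1}(j)=\mu_t^\circ(j)\varphi(e_{t+1}(j);0,\Gamma_{t+1}(j))/\ell_{t+1}$, where $\ell_{t+1}$ is the normalizing constant.

The output is $\hat\eta_t(i,x)=\mu_t(i)\varphi(x;m_t(i),V_t(i))$, with mean state $\hat x_t$. The laws assigned to $(S_{t+1},X_t)$ before and after merging are

$$\lambda_t(j,x)=\sum_i\hat\eta_t(i,x)P(i,j),\qquad \gamma_t(j,x)=\mu_t^\circ(j)\varphi(x;m_t^\circ(j),V_t^\circ(j)).$$

The IMM likelihood $\ell_1\cdots\ell_T$ is the density of a probability $\hat{\mathbb P}$ on the observations, with expectation $\hat{\mathbb E}$. Steps 2 and 3 are exact, in the following sense.

**(E)** If $(S_{t+1},X_t)\sim\gamma_t$ and (1) is applied once, then $Y_{t+1}$ has density $\ell_{t+1}$, and $(S_{t+1},X_{t+1})$ has conditional law $\hat\eta_{t+1}$.

### 2.3. Conventions

Put $L=p^{-1}+\log(T/\varepsilon)$, so that $\kappa\le p^{-1}\le L$. The constants $c>0$ and those in $O(\cdot)$ depend only on $K,d,q$. The notation $\tilde O(a)$ means $O(L^ka)$ for an absolute constant $k$.

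A quantity is *negligible* if it is $O(e^{-cL^2})$. It remains so after multiplication by a fixed power of $L$ or of $T/\varepsilon$. An event holds *with high probability* if its complement has negligible probability.

In the proofs we assume that $\varepsilon L^{k_0}\le c_0$, for a large absolute constant $k_0$ and a small $c_0=c_0(K,d,q)$. Otherwise Theorems 1 and 2 are trivial. In particular, $L$ is large.

## 3. Error of one merging step

Call a time $t\ge1$ *regular* if:

* **(R1)** $\min_j|e_t(j)|\le L$;
* **(R2)** $V^\circ_{t-1}(j)\le\varepsilon L^9I$ for all $j$;
* **(R3)** when $A(\cdot)$ is not constant, $|m^\circ_{t-1}(j)|\le2L$ for all $j$.

Let $\sigma$ be the first time that is not regular. It is a stopping time for $(\mathcal F_t)$. Put

$$G_t=\{(j,x):|V_t^\circ(j)^{-1/2}(x-m_t^\circ(j))|\le L\}.$$

We show that $\lambda_t$ and $\gamma_t$ nearly coincide on $G_t$ when $t<\sigma$. The argument is deterministic. At $t=0$ all components are equal, so we take $1\le t<\sigma$.

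### 3.1. Lower bound on the covariances

Let $\beta=1/(4K^2)$ and suppose that $V\ge\beta\varepsilon I$. By (A3), the predicted covariance $A(i)VA(i)^\top+Q(i)$ is at least $aI$, where
$$a=\beta\varepsilon+\varepsilon^2/(2K)\le2\beta\varepsilon.$$
The update adds at most $K^3I$ to the inverse covariance. The updated covariance is therefore at least $(a-K^3a^2)I\ge\beta\varepsilon I$. Mixing preserves this bound. By induction, at all times,

$$V_t(i)\ge\beta\varepsilon I,\qquad V_t^\circ(j)\ge\beta\varepsilon I,\qquad \operatorname{Cov}(X_t\mid\mathcal F_t)\ge\beta\varepsilon I. \tag{2}$$

The last inequality holds because $\eta_t$ is a mixture of Kalman filters.

### 3.2. Distance between the $\kappa$ filters

Put $r_i=1+|e_t(i)|$. Some $r_i$ may be very large, but they then carry little weight. By (R2) we have $K^{-1}I\le\Gamma_t(i)\le2KI$. Since $\mu^\circ_{t-1}(j)\ge p$, (R1) gives

$$\mu_t(i)\le\min\Big\{1,\;O(L)\exp\Big(\frac{KL^2}{2}-\frac{|e_t(i)|^2}{4K}\Big)\Big\}=O(Le^{-r_i/L}).$$

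The last bound follows by treating $|e_t(i)|\le2KL$ and $|e_t(i)|>2KL$ separately. As $w_t(i|j)\le\mu_t(i)/p$, we obtain

$$\sum_iw_t(i|j)\,r_i^6\,e^{r_i/(2L)}=\tilde O(1). \tag{3}$$

The Kalman gains are $\tilde O(\varepsilon)$ by (R2). With (A3) and (R3), this gives

$$m_t(i)=A(1)m^\circ_{t-1}(i)+\tilde O(\varepsilon r_i),\qquad V_t(i)=V^\circ_{t-1}(i)+\tilde O(\varepsilon^2). \tag{4}$$

Since $w_t(i|j)\ge p\mu_t(i)$, there is a Markov kernel $\tilde w_t$ such that

$$w_t(\cdot|j)=p\,\mu_t+(1-p)\,\tilde w_t(\cdot|j). \tag{5}$$

Averaging with $w_t$ thus shrinks diameters by the factor $1-p$. Let $\Delta_t$ be the diameter of $\{m_t^\circ(j)\}_j$. Then (3) and (4) give
$$\Delta_t\le(1-p)(1+K\varepsilon)\Delta_{t-1}+\tilde O(\varepsilon).$$
Since $\Delta_0=0$ and $K\varepsilon\le p/2$, we get $\Delta_t=\tilde O(\varepsilon)$, and hence $m_t(i)-m_t^\circ(j)=\tilde O(\varepsilon r_i)$.

The spread of the means therefore contributes $\tilde O(\varepsilon^2)$ to the merged covariance, so that

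$$V_t^\circ(j)=\sum_iw_t(i|j)V^\circ_{t-1}(i)+\tilde O(\varepsilon^2).$$

It follows that $V_t^\circ(j)\le2\varepsilon L^9I$. By (5) again, the family $\{V_t^\circ(j)\}_j$ has diameter $\tilde O(\varepsilon^2)$, and so $V_t(i)-V_t^\circ(j)=\tilde O(\varepsilon^2)$.

### 3.3. Cancellation of the first two orders

Fix $j$, write $w_i=w_t(i|j)$, and use the coordinate $z=V_t^\circ(j)^{-1/2}(x-m_t^\circ(j))$. The components of $\lambda_t(\cdot\mid j)$ become $\mathcal N(a_i,I+M_i)$. By (2) and Section 3.2,
$$a_i=\tilde O(\sqrt\varepsilon\,r_i),\qquad M_i=\tilde O(\varepsilon).$$
Moment matching means that

$$\sum_iw_ia_i=0,\qquad\sum_iw_i(a_ia_i^\top+M_i)=0. \tag{6}$$

For $|z|\le L$ and $s\in[0,1]$, let $\psi_i(s)=\varphi(z;sa_i,I+s^2M_i)/\varphi(z;0,I)$, so that

$$\log\psi_i(s)=\tfrac12|z|^2-\tfrac12\log\det(I+s^2M_i)-\tfrac12(z-sa_i)^\top(I+s^2M_i)^{-1}(z-sa_i).$$

We have
$$\psi_i(0)=1,\qquad\psi_i'(0)=a_i^\top z,\qquad\psi_i''(0)=\operatorname{tr}[(a_ia_i^\top+M_i)(zz^\top-I)].$$

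For $l=1,2,3$, the $l$-th derivative of $\log\psi_i$ is $\tilde O(\varepsilon^{l/2}r_i^2)$. The term of $\log\psi_i$ that is quadratic in $a_i$ is nonpositive, so $\log\psi_i\le\tilde O(\sqrt\varepsilon\,r_i)\le r_i/(2L)$. Hence
$$\psi_i'''=\tilde O(\varepsilon^{3/2}r_i^6e^{r_i/(2L)}).$$
Taylor's formula, (6) and (3) now give

$$\lambda_t(j,x)/\gamma_t(j,x)=\sum_iw_i\psi_i(1)=1+\tilde O(\varepsilon^{3/2}).$$

It remains to bound the tails. Clearly $\gamma_t(G_t^c\mid j)$ is negligible. A component with $r_i\le L^3$ has $|a_i|\le1$ and $\|M_i\|\le1/2$, so it gives negligible mass to $\{|z|>L\}$. The other components have negligible total weight by (3). We have proved the following lemma.

**Lemma 1.** *There is a deterministic $\delta=\tilde O(\varepsilon^{3/2})$ such that the following hold on $\{\sigma>t\}$.*

1. *We have $\beta\varepsilon I\le V^\circ_t(j)\le2\varepsilon L^9I$. The families $\{m_t^\circ(j)\}_j$ and $\{V_t^\circ(j)\}_j$ have diameters $\tilde O(\varepsilon)$ and $\tilde O(\varepsilon^2)$.*
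2. *On $G_t$ we have $|\lambda_t/\gamma_t-1|\le\delta$.*
3. *For all $j$, the masses $\gamma_t(G_t^c\mid j)$ and $\lambda_t(G_t^c\mid j)$ are negligible and at most $\delta^2$.*

## 4. Propagation of the merging errors

Summing the errors of Lemma 1 would limit the horizon to $\varepsilon^{-3/2}$. We show that they are forgotten.

### 4.1. Density of the true law

Let $E_t$ be the event that the filter is still on track:

$$E_t=\{\sigma>t\}\cap\{(S_{l+1},X_l)\in G_l\text{ for }0\le l<t\}.$$

Restrict the true law of $(Y_{1:t},S_t,X_t)$ to $E_t$, and let $f_t$ be its density with respect to $\hat{\mathbb P}(dy_{1:t})\,\hat\eta_t$. Thus $f_0=1$, and $f_t=0$ on $\{\sigma\le t\}$. For fixed observations, put

$$\alpha_t=\hat\eta_t(f_t),\qquad\chi_t=\|f_t-\alpha_t\|_{L^2(\hat\eta_t)}.$$

Then $\mathbb P(E_t\cap H)=\hat{\mathbb E}[\alpha_t1_H]$ for $H\in\mathcal F_t$. In particular, $\hat{\mathbb E}\alpha_t\le1$.

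On $\{\sigma>t\}$, define

$$g_t(j,x)=\frac{\sum_i\hat\eta_t(i,x)P(i,j)f_t(i,x)}{\lambda_t(j,x)},\qquad\rho_t=1_{G_t}\frac{\lambda_t}{\gamma_t},\qquad h_t=g_t\rho_t.$$

The function $g_t$ is a conditional expectation of $f_t$. Hence $\lambda_t(g_t)=\alpha_t$ and $\|g_t-\alpha_t\|_{L^2(\lambda_t)}\le\chi_t$.

On $E_t\cap\{(S_{t+1},X_t)\in G_t\}$, the true law of $(Y_{1:t},S_{t+1},X_t)$ has density $h_t$ with respect to $\hat{\mathbb P}(dy_{1:t})\,\gamma_t$. Draw $(J,X)\sim\gamma_t$ and apply (1) once, obtaining $(X',Y')$. By (E), and since $Y'$ is independent of $X$ given $(J,X')$,

$$f_{t+1}=1_{\{\sigma>t+1\}}\tilde f,\qquad\tilde f(J,X')=E[h_t(J,X)\mid J,X']. \tag{7}$$

### 4.2. Contraction

We use the Gaussian maximal correlation theorem [13, Chapter 10]. It states that if $(X,X')$ is jointly Gaussian with largest canonical correlation $r$, then
$$\operatorname{Var}E[h(X)\mid X']\le r^2\operatorname{Var}h(X)$$
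for every square-integrable $h$.

Given $J$, the covariance of $X'$ is at most $3\varepsilon L^9I$, and its part $Q(J)\ge K^{-1}\varepsilon^2I$ comes from noise independent of $X$. Thus $r^2\le1-\theta$, where $\theta=\varepsilon/(3KL^9)$. Decomposing the variance according to $J$ gives

$$\operatorname{Var}\tilde f\le[h_t]^2,\qquad\text{where}\quad[h]^2:=(1-\theta)\operatorname{Var}_{\gamma_t}h+\theta\operatorname{Var}_{\gamma_t}E_{\gamma_t}[h\mid J].$$

The functional $[\cdot]$ is a seminorm. It vanishes on constants and is dominated by the norm of $L^2(\gamma_t)$. By (E), $\chi_{t+1}^2\le\operatorname{Var}(\tilde f\mid Y')$. Therefore

$$\hat{\mathbb E}[\chi_{t+1}\mid\mathcal F_t]\le[h_t]\le\alpha_t[\rho_t-1]+[h'],\qquad h'=(g_t-\alpha_t)\rho_t. \tag{8}$$

Lemma 1 gives $[\rho_t-1]\le2\delta$ and $\|h'\|^2_{L^2(\gamma_t)}\le(1+\delta)\chi_t^2$.

The laws $\lambda_t$ and $\gamma_t$ have the same marginal $\mu_t^\circ$ for $J$. Hence

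$$E_{\gamma_t}[h'\mid J=j]=\sum_iw_t(i|j)\bar f(i)-E_{\lambda_t}[(g_t-\alpha_t)1_{G_t^c}\mid J=j], \tag{9}$$

where $\bar f(i)=E_{\hat\eta_t}[f_t-\alpha_t\mid i]$.

We have $\mu_t(\bar f)=0$, and the kernel $\tilde w_t$ of (5) maps $\mu_t^\circ$ to $\mu_t$. By Jensen's inequality, the first term of (9) has norm at most $(1-p)\chi_t$ in $L^2(\mu_t^\circ)$. By the Cauchy–Schwarz inequality and Lemma 1, the second has norm at most $\delta\chi_t$. Since $\delta\le p\theta/4$,

$$[h']^2\le\big\{(1-\theta)(1+\delta)+\theta(1-p+\delta)^2\big\}\chi_t^2\le(1-p\theta/4)\chi_t^2.$$

Inserting this in (8) gives
$$\hat{\mathbb E}\chi_{t+1}\le(1-p\theta/8)\hat{\mathbb E}\chi_t+2\delta.$$
As $\chi_0=0$, we get $\hat{\mathbb E}\chi_t\le16\delta/(p\theta)$.

Finally, conditional expectations contract $L^2$ norms and $\rho_t\le1+\delta$. Hence
$$\hat{\mathbb E}[\hat\eta_{t+1}(f_{t+1}^2)\mid\mathcal F_t]\le(1+\delta)\hat\eta_t(f_t^2).$$
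Since $(1+\delta)^n\le2$, we obtain the next lemma.

**Lemma 2.** *For all $t\le T$, we have $\hat{\mathbb E}\chi_t=\tilde O(\sqrt\varepsilon)$. If $0\le t-t_0\le n$, then $\hat{\mathbb E}[\alpha_t^2\mid\mathcal F_{t_0}]\le2(\alpha_{t_0}+\chi_{t_0})^2$.*

## 5. Probability of losing track

We now show that $E_T$ holds with high probability. The delicate condition is (R2). We first build a crude estimator of the state. We then show that the IMM covariance cannot greatly exceed the squared error of this estimator.

### 5.1. Case of one time window

Fix $1\le t\le T$ and $t_0=\max(0,t-n)$. Fix observations $y_{1:t_0}$ for which $\sigma>t_0$ and (R2), (R3) hold at time $t_0+1$. Run the model (1) from $(S_{t_0+1},X_{t_0})\sim\gamma_{t_0}$. In this subsection, the time $l\le t-t_0$ is counted from $t_0$.

Let $\phi_l$ be deterministic functions with $|\phi_l|\le1$ and $\pi(\phi_l)=0$. By (A1), $|E[\phi_l(S_l)\mid S_m]|\le2(1-p)^{l-m}$ for $1\le m\le l$. The sum of the $\phi_l(S_l)$ thus has mean $O(L)$ and Doob martingale increments $O(L)$. By the Azuma–Hoeffding inequality, with high probability,

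$$\Big|\sum_{m\le l}\phi_m(S_m)\Big|\le L^2\sqrt n=O(L^2/\sqrt\varepsilon). \tag{10}$$

The bounds below hold simultaneously with high probability, by (10), Gaussian tail bounds given the chain, and a union bound.

*The state.* Define $\bar x_0=m^\circ_{t_0}(1)$ and $\bar x_l=\bar A\bar x_{l-1}+\bar Bu_l$, and put $Z_l=X_l-\bar x_l$. Lemma 1 gives $Z_0=\tilde O(\sqrt\varepsilon)$. If $t_0=0$, then $Z_0=O(\sqrt\varepsilon L)$. Moreover,

$$Z_l=A(S_l)Z_{l-1}+b_l(S_l)+\omega_l,\qquad b_l(i)=(A(i)-\bar A)\bar x_{l-1}+(B(i)-\bar B)u_l.$$

The functions $b_l$ are deterministic and satisfy $\pi(b_l)=0$. They are $O(\varepsilon L)$, because either $A(i)=\bar A$, or (R3) gives $\bar x_l=O(L)$. Since $|\omega_l|\le\varepsilon L$, Gronwall's inequality gives $Z_l=O(L)$ and $Z_l-Z_{l-1}=O(\varepsilon L)$.

Put $U_l=\sum_{m\le l}(A(S_m)-\bar A)$, which is $O(\sqrt\varepsilon L^2)$ by (10). Then

$$Z_l-\bar A^lZ_0=\sum_{m\le l}\bar A^{l-m}(b_m(S_m)+\omega_m)+\sum_{m\le l}\bar A^{l-m}(U_m-U_{m-1})Z_{m-1}.$$

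The first sum is $O(\sqrt\varepsilon L^3)$. Summation by parts turns the second into
$$U_lZ_{l-1}-\sum_{m<l}\bar A^{l-m-1}(U_mZ_m-\bar AU_mZ_{m-1}),$$
where each summand is $O(\varepsilon^{3/2}L^3)$. Therefore

$$Z_l=\bar A^lZ_0+O(\sqrt\varepsilon L^3). \tag{11}$$

If $t_0=0$, then $\bar x_t$ already estimates the state within $O(\sqrt\varepsilon L^3)$. Otherwise the window has length $n$, the Gramian bound in (A5) holds, and we must estimate $Z_0$.

*The observations.* Put $z_l(i)=C(i)\bar x_l+D(i)u_l$. Then $Y_l-z_l(S_l)=C(S_l)Z_l+v_l$ has norm at most $L$.

Link two regimes when their values of $z_l$ are within $2L$, and choose a representative in each connected class. Let $o_l(i)$ be $z_l(i)$ minus the value of $z_l$ at the representative of $i$. Then $|o_l|\le2\kappa L\le2L^2$.

The class of $S_l$ can be read from $Y_l$, since any $i$ with $|Y_l-z_l(i)|\le L$ is linked to $S_l$. We can therefore compute from $Y_l$ the vector

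$$\tilde Y_l=C(S_l)Z_l+o_l(S_l)-\pi(o_l)+v_l.$$

With $H_l=\bar C\bar A^l$,

$$\varepsilon\sum_{l=1}^nH_l^\top\tilde Y_l-\mathcal OZ_0=\varepsilon\sum_{l=1}^nH_l^\top\Big\{(C(S_l)-\bar C)\bar A^lZ_0+C(S_l)(Z_l-\bar A^lZ_0)+o_l(S_l)-\pi(o_l)+v_l\Big\}.$$

By (10), (11) and $|Z_0|\le1$, the right side is $O(\sqrt\varepsilon L^4)$. By (A5) and (11), the estimator $\bar x_n+\bar A^n\mathcal O^{-1}\varepsilon\sum_lH_l^\top\tilde Y_l$ then has error $O(\sqrt\varepsilon L^4)$. In the original time indexing, this reads as follows.

**Lemma 3.** *For the model started from $\gamma_{t_0}$ as above, there is a function $\xi$ of $Y_{t_0+1:t}$ such that $|X_t-\xi|\le K_1\sqrt\varepsilon L^4$ with high probability, where $K_1=O(1)$. The bound is uniform in $y_{1:t_0}$.*

### 5.2. Case of the whole horizon

Let $\mathcal B_t\in\mathcal F_t$ be the event that $\sigma>t$ and (R2) fails at time $t+1$. The event $\mathcal B_0$ is empty. For $t\ge1$ we first bound $\hat{\mathbb P}(\mathcal B_t\mid\mathcal F_{t_0})$. This probability vanishes unless $y_{1:t_0}$ is as in Section 5.1.

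For $t_0\le l\le t$, let $\nu_l$ be the restriction to $\{\sigma>l\}$ of $\hat{\mathbb P}(dy_{t_0+1:l}\mid\mathcal F_{t_0})\,\gamma_l$. Let $\mathcal K_l$ be the Markov kernel of the true model from $(Y_{t_0+1:l-1},S_l,X_{l-1})$ to $(Y_{t_0+1:l},S_{l+1},X_l)$.

By (E), $\nu_{l-1}\mathcal K_l$ is the restriction to $\{\sigma>l-1\}$ of $\hat{\mathbb P}(dy_{t_0+1:l}\mid\mathcal F_{t_0})\,\lambda_l$. On $\{\sigma>l\}$, Lemma 1 gives
$$\gamma_l\le(1-\delta)^{-1}\lambda_l+1_{G_l^c}\gamma_l.$$
Iterating at most $n$ times, we find

$$\nu_t\le2\,\gamma_{t_0}\mathcal K_{t_0+1}\cdots\mathcal K_t+\text{a measure of negligible mass}.$$

By Lemma 3, the set $\{|x-\xi|>K_1\sqrt\varepsilon L^4\}$ thus has negligible $\nu_t$-mass.

On $\mathcal B_t$, however, Lemma 1 provides a unit vector $a$ with $a^\top V_t^\circ(j)a\ge\varepsilon L^9/2$ for all $j$. Every ball of radius $K_1\sqrt\varepsilon L^4$ then has $\gamma_t$-mass $O(L^{-1/2})\le1/2$. Hence $\hat{\mathbb P}(\mathcal B_t\mid\mathcal F_{t_0})$ is uniformly negligible.

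We transfer this bound to the true law. By the conditional Cauchy–Schwarz inequality and Lemma 2,

$$\mathbb P(E_t\cap\mathcal B_t)=\hat{\mathbb E}[\alpha_t1_{\mathcal B_t}]\le\sqrt2\,\hat{\mathbb E}\big[\hat{\mathbb P}(\mathcal B_t\mid\mathcal F_{t_0})^{1/2}(\alpha_{t_0}+\chi_{t_0})\big],$$

which is negligible.

There are three other ways in which $E_t$ can hold and $E_{t+1}$ fail.

* The pair $(S_{t+1},X_t)$ may fall outside $G_t$. This has probability
$$\hat{\mathbb E}\,\lambda_t(g_t1_{G_t^c})\le\hat{\mathbb E}[(\alpha_t+\chi_t)\lambda_t(G_t^c)^{1/2}],$$
which is negligible. In the remaining two cases the pair lies in $G_t$, so $X_t-m_t^\circ(j)=\tilde O(\sqrt\varepsilon)$ for all $j$.
* (R1) may fail at time $t+1$. For $j=S_{t+1}$,
$$e_{t+1}(j)=C(j)\{A(j)(X_t-m_t^\circ(j))+\omega_{t+1}\}+v_{t+1}.$$
Its norm exceeds $L$ with negligible probability.
* (R3) may fail at time $t+1$. Then $A(\cdot)$ is not constant and $|X_t|>L$, which has negligible probability by (A4).

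Summing over time gives the following lemma.

**Lemma 4.** *For every $t\le T$, the event $E_t\cap\{(S_{t+1},X_t)\in G_t\}$ holds with high probability under the true model.*

## 6. Online estimation of the state of interest

Let $H$ be the set of $(i,x)$, depending on the observations, where the density of $\eta_t$ exceeds that of $\hat\eta_t$. Since $\alpha_t\,d\hat{\mathbb P}\le d\mathbb P$ on $\mathcal F_t$,

$$\mathbb E\,\eta_t(H)\le\mathbb P(E_t^c)+\hat{\mathbb E}\,\hat\eta_t(f_t1_H)\le\mathbb P(E_t^c)+\mathbb E\,\hat\eta_t(H)+\hat{\mathbb E}\chi_t.$$

By Lemmas 2 and 4, the expected total variation distance is $\tilde O(\sqrt\varepsilon)$.

We next compare the means. The laws $\hat\eta_t$ and $\gamma_t$ give the state the same mean and covariance. By Lemma 1, $\hat\eta_t(|x-\hat x_t|^2)=\tilde O(\varepsilon)$ on $\{\sigma>t\}$. Hence

$$\mathbb E\big|\mathbb E[(X_t-\hat x_t)1_{E_t}\mid\mathcal F_t]\big|=\hat{\mathbb E}\big|\hat\eta_t\big((f_t-\alpha_t)(x-\hat x_t)\big)\big|\le\tilde O(\sqrt\varepsilon)\,\hat{\mathbb E}\chi_t=\tilde O(\varepsilon).$$

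On the other hand,
$$\mathbb E[(X_t-x_t^*)1_{E_t}\mid\mathcal F_t]=-\mathbb E[(X_t-x_t^*)1_{E_t^c}\mid\mathcal F_t].$$
The expected norm of this vector is at most $(\mathbb E|X_t|^2\,\mathbb P(E_t^c))^{1/2}$, which is negligible if $\mathbb E|X_t|^2$ is polynomial in $T/\varepsilon$. Subtracting the two conditional expectations gives $\mathbb E[|\hat x_t-x_t^*|1_{E_t}]=\tilde O(\varepsilon)$. With Lemma 4, this establishes our main result.

**Theorem 1.** *There are an absolute constant $k$ and a constant $K'=K'(K,d,q)$ such that, under (A1)–(A5), for every $t\le T$,*

$$\mathbb E\,\|\hat\eta_t-\eta_t\|_{TV}\le K'L^k\sqrt\varepsilon,\qquad L=p^{-1}+\log(T/\varepsilon).$$

*If in addition $\mathbb E|X_t|^2\le K(T/\varepsilon)^K$, then*

$$\mathbb E\min(|\hat x_t-x_t^*|,1)\le K'L^k\varepsilon.$$

By (2), the optimal estimator itself has a root mean squared error of at least $\sqrt{\beta\varepsilon}$. The gap between the two estimators is thus of smaller order than the unavoidable error. For any $0<a<1/(2k)$, both bounds tend to zero uniformly over $T\le\exp(\varepsilon^{-a})$ and $p\ge\varepsilon^a$.

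## 7. Off-line learning of the parameters and order selection

We compare the true law with $\hat{\mathbb P}$ through an entropy. Let $\Phi(z)=z\log z-z+1$, which is convex and satisfies $\Phi(z)\ge(\sqrt z-1)^2$. Put
$$\mathcal D_t=\hat{\mathbb E}[1_{\{\sigma>t\}}\hat\eta_t(\Phi(f_t))],$$
so that $\mathcal D_0=0$.

By Jensen's inequality, neither the passage from $f_t$ to $g_t$ nor the step (7) increases the integral of $\Phi$. For the merging step, on $\{\sigma>t\}$,

$$\gamma_t(\Phi(h_t))=\int_{G_t}\Phi(g_t)\,d\lambda_t+\lambda_t(G_t^c)+\int_{G_t}g_t\log\rho_t\,d\lambda_t.$$

On $G_t$ we have $|\log\rho_t|\le2\delta$. Moreover, since $\log\rho_t\le\rho_t-1$,

$$\int_{G_t}\log\rho_t\,d\lambda_t\le\int_{G_t}(\rho_t-1)^2d\gamma_t+\lambda_t(G_t)-\gamma_t(G_t)\le2\delta^2.$$

Writing $g_t=\alpha_t+(g_t-\alpha_t)$, we obtain
$$\mathcal D_{t+1}\le\mathcal D_t+3\delta^2+2\delta\,\hat{\mathbb E}\chi_t.$$
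Lemma 2 then gives $\mathcal D_T=\tilde O(T\varepsilon^2)$.

Let $\hat{\mathbb P}\otimes\hat\eta_T$ be the law that the algorithm assigns to $(Y_{1:T},S_T,X_T)$. By the Cauchy–Schwarz inequality, its distance from the true law is at most

$$\mathbb P(E_T^c)+\hat{\mathbb E}[1_{\{\sigma>T\}}\hat\eta_T(|f_T-1|)]\le\mathbb P(E_T^c)+2\sqrt{\mathcal D_T}.$$

This bound can be integrated against a prior on the order $\kappa$ and the parameters $\Theta$. Finally, if two joint laws are within $\Delta$ in total variation, their conditional laws given the data are within $2\Delta$ on average, by the triangle inequality. We have therefore proved the following.

**Theorem 2.** *Under (A1)–(A5), with constants $k$ and $K'$ as in Theorem 1,*

$$\big\|\operatorname{Law}(Y_{1:T},S_T,X_T)-\hat{\mathbb P}\otimes\hat\eta_T\big\|_{TV}\le K'L^k\varepsilon\sqrt T.$$

*Consider any prior on $(\kappa,\Theta)$ supported by models that satisfy (A1)–(A5) with common $K,\varepsilon,d,q$ and with transition probabilities at least $p$. Compute the posterior of $(\kappa,\Theta,S_T,X_T)$ with the IMM likelihood and filter in place of the exact ones. Its total variation distance from the exact posterior, averaged over the prior and the data, is at most $2K'L^k\varepsilon\sqrt T$.*

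No identifiability condition is needed, and the prior may include overfitted orders. The bound is useful for $T$ almost as large as $\varepsilon^{-2}$.

## 8. Sensitivity analysis

We examine whether the rate can be improved and whether other standard algorithms share it. Consider the scalar model with two regimes

$$X_t=X_{t-1}+\varepsilon b(S_t)+\omega_t,\qquad Y_t=CX_t+v_t, \tag{12}$$

with $\operatorname{Var}\omega_t=\varepsilon^2$, $\operatorname{Var}v_t=1$, $X_0\sim\mathcal N(0,\varepsilon)$, a stationary chain and $T\le1/\varepsilon$. All the examples below satisfy (A1)–(A5) with $K=2$. Limits are taken as $\varepsilon\to0$.

### 8.1. Sharpness of the rate

Take $C=0$ and $T=\lfloor1/\varepsilon\rfloor$. Let the regimes be independent, with $b=2$ or $b=-1/2$ with probabilities $1/5$ and $4/5$. The first three moments of $b$ are $0$, $1$ and $3/2$. Hence

$$\eta_T(e^{\mathrm ix/\sqrt\varepsilon})=e^{-(1+T\varepsilon)/2}\big(Ee^{\mathrm i\sqrt\varepsilon b}\big)^T=e^{-3/2}\big(1-\mathrm i\sqrt\varepsilon/4+O(\varepsilon)\big).$$

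Under $\hat\eta_T$, the state is a centered Gaussian plus one independent copy of $\varepsilon b$. The corresponding imaginary part is $O(\varepsilon^{3/2})$. Thus $\|\hat\eta_T-\eta_T\|_{TV}\ge c\sqrt\varepsilon$.

### 8.2. Influence of the merging rule

The first-order generalized pseudo-Bayesian filter (GPB1) also runs $\kappa$ Kalman filters, but merges them into a single Gaussian. Take $C=0$, $T=\lfloor1/\varepsilon\rfloor$, $b=\pm1$ and $P(i,i)=3/4$.

The sequence $b(S_t)$ has asymptotic variance $3$. By the central limit theorem for Markov chains, $X_T/\sqrt\varepsilon$ converges in law to $\mathcal N(0,5)$. GPB1 adds $2\varepsilon^2$ to its variance at each step, so its rescaled output converges to $\mathcal N(0,3)$.

### 8.3. Influence of the number of particles

Take $C=1$ and independent regimes with $b=\pm1$ equally likely. Let $T=\lfloor c_1/\varepsilon\rfloor$, where $c_1\le1$ is chosen below.

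The filter of [1] carries $N$ Kalman means $x_t^a$, which here share a deterministic variance $W_t$. At each step it draws a regime for each particle from its conditional law and updates the mean. It then resamples multinomially, with weights equal to the predictive density of $Y_t$ given the particle's past. Its approximation of the law of $X_t$ is $N^{-1}\sum_a\mathcal N(x_t^a,W_t)$.

We show that the particles collapse when $N\le\varepsilon^{-1}/\log^3(1/\varepsilon)$. The mechanism is the known coalescence of ancestral lines [14].

The Kalman gain equals $W_t$. Define $\tilde x_0=0$ and $\tilde x_t=(1-W_t)\tilde x_{t-1}+W_tY_t$. Put
$$z_t^a=x_t^a-\tilde x_t,\qquad\vartheta_t=X_t-\tilde x_{t-1},\qquad\zeta_{a,i}=z^a_{t-1}+\varepsilon b(i).$$
A new particle has parent $a$ and regime $i$ with probability

$$\varrho_{a,i}\propto\exp\{-(\vartheta_t+v_t-\zeta_{a,i})^2/(2\Gamma_t)\},\qquad\Gamma_t=1+W_{t-1}+\varepsilon^2.$$

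Its value of $z_t$ is then $(1-W_t)\zeta_{a,i}$. Two new particles with the same parent are equal. For $a\ne a'$, they receive $(a,i)$ and $(a',i')$ with probability $\varrho_{a,i}\varrho_{a',i'}$.

Let $\tau$ be the first $t$ at which $|\vartheta_t|$ or some $|z^a_{t-1}|$ exceeds $\sqrt\varepsilon L$. Let $\bar\zeta$ be the unweighted average of the $\zeta_{a,i}$. On $\{\tau>t\}$, Jensen's inequality applied to the normalizing constant gives

$$\varrho_{a,i}\le(2N)^{-1}\exp\{(\zeta_{a,i}-\bar\zeta)v_t/\Gamma_t+O(\varepsilon L^2)\}.$$

The noise $v_t$ is independent of the $\zeta_{a,i}$ and of $\{\tau>t\}$. After integration over $v_t$, one such probability, or a product of two, is at most $e^{O(\varepsilon L^2)}$ times its uniform value. We apply this fact twice.

First, let $\Psi_t=N^{-1}\sum_a\cosh(Lz_t^a/\sqrt\varepsilon)$. Then
$$\mathbb E[\Psi_t;\tau>t]\le e^{O(t\varepsilon L^2)}\le e^{L^2/2}$$
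if $c_1$ is small enough. By Markov's inequality, it is negligibly unlikely that $\tau>t$ and some $|z_t^a|$ exceeds $\sqrt\varepsilon L$. Also, $\vartheta_t$ is a linear combination of independent centered sub-Gaussian variables, with variance proxy $O(\varepsilon)$. Hence $\tau>T$ with high probability.

Second, let $\Lambda_t=N^{-2}\sum_{a,a'}(z_t^a-z_t^{a'})^2$. Then

$$\mathbb E[\Lambda_t;\tau>t]\le(1-N^{-1})e^{O(\varepsilon L^2)}\big(\mathbb E[\Lambda_{t-1};\tau>t-1]+2\varepsilon^2\big).$$

The factor in front is at most $1-1/(2N)$ for small $\varepsilon$. Thus $\mathbb E[\Lambda_T;\tau>T]\le4N\varepsilon^2=o(\varepsilon)$.

The recursion for $W_t/\varepsilon$ is an Euler scheme for $w'=1-w^2$ with $w(0)=1$. The particle approximation is therefore asymptotically Gaussian in total variation, with variance $\varepsilon$.

For the IMM filter, on $\{\sigma>t\}$, we have $\mu_t(i)=1/2+O(\varepsilon L)$ and

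$$V_t^\circ=V_{t-1}^\circ+2\varepsilon^2-(V^\circ_{t-1})^2+\tilde O(\varepsilon^3).$$

Hence $V_T^\circ/\varepsilon\to v(c_1)>1$, where $v'=2-v^2$ and $v(0)=1$. By Theorem 1, the exact posterior of $X_T$ is asymptotically Gaussian with variance $v(c_1)\varepsilon$. Two Gaussians with a fixed variance ratio different from one stay apart in total variation, whatever their means.

Finally, [1] proposes the interval between the empirical 5% and 95% quantiles of the $x_T^a$. By Chebyshev's inequality, its length is $o(\sqrt\varepsilon)$ in probability. Given the data, $X_T$ is independent of the particles and has density $O(\varepsilon^{-1/2})$. The coverage of this interval thus tends to zero.

The three examples give the following proposition.

**Proposition 1.** *Each of the following occurs for some model of the form (12), with $T$ of order $1/\varepsilon$.*

1. *The total variation error of the IMM filter is at least $c\sqrt\varepsilon$.*
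2. *The total variation error of GPB1 stays bounded away from zero.*
3. *For all $N\le\varepsilon^{-1}/\log^3(1/\varepsilon)$, the expected total variation error of the particle filter of [1] stays bounded away from zero, and the coverage of its quantile interval tends to zero.*

## 9. Estimation of the State of Charge of a battery

In the SoC model of [1], $X_t$ is the charge, $u_t$ the current and $Y_t$ the voltage:

$$X_t=X_{t-1}+B(S_t)u_t+\omega_t,\qquad Y_t=C(S_t)X_t+D_1(S_t)u_t+D_2(S_t)+v_t. \tag{13}$$

Here $\varepsilon$ is the order of the fraction of the capacity drawn in one sampling period, so one discharge takes about $1/\varepsilon$ steps. Assume (A1)–(A3) and

$$C(i)\ge K^{-1},\qquad|x_0|\le K,\qquad|D_1(i)u_t+D_2(i)|\le K. \tag{14}$$

The first condition says that the voltage increases with the charge. Since $A=1$, assumptions (A4), (A5) and the moment condition of Theorem 1 then hold for every $T$, after enlarging $K$.

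In this model we can also control the rare event on which the filter loses track. Each updated mean $m_t(i)$ is a convex combination of the predicted mean and of $(Y_t-D_1(i)u_t-D_2(i))/C(i)$. Hence
$$|\hat x_t|\le K+K\varepsilon t+K\sum_{l\le t}(|Y_l|+K),$$
and $\mathbb E(X_t-\hat x_t)^4$ is polynomial in $T$.

On the event of Lemma 4 we have $|X_t-\hat x_t|\le a$, for a deterministic $a=\tilde O(\sqrt\varepsilon)\le1$. Let $Z'$ be the conditional expectation, given $\mathcal F_t$, of $|X_t-\hat x_t|$ times the indicator of the complementary event. Then $\mathbb EZ'^2$ is negligible.

The gap $Z=|\hat x_t-x_t^*|$ satisfies $Z\le\min(Z,a)+Z'$. By Theorem 1,

$$\mathbb EZ^2\le2a\,\mathbb E\min(Z,1)+2\,\mathbb EZ'^2=\tilde O(\varepsilon^{3/2}).$$

The quantity $\mathbb EZ^2$ is the excess mean squared error of $\hat x_t$, and the minimal error is at least $\beta\varepsilon$ by (2). This yields our last result.

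**Proposition 2.** *Consider the model (13) under (A1)–(A3) and (14). There are an absolute constant $k$ and a constant $K'=K'(K)$ such that, if $K'L^k\sqrt\varepsilon\le1$, then for every $t\le T$,*

$$\mathbb E(X_t-\hat x_t)^2\le(1+K'L^k\sqrt\varepsilon)\,\inf_\xi\mathbb E\big(X_t-\xi(Y_{1:t})\big)^2.$$

*Moreover, any credible interval of a fixed level under $\hat\eta_t$ has true coverage within $K'L^k\sqrt\varepsilon$ of that level.*

## 10. Discussion

For a slow state, $\kappa$ Kalman filters reproduce the exact filter asymptotically, as well as the exact likelihood over nearly $\varepsilon^{-2}$ steps. The reason is a separation of scales. The merged components differ by $\varepsilon$ and have width $\sqrt\varepsilon$, so matching two moments leaves an error of order $\varepsilon^{3/2}$. Only about $1/\varepsilon$ such errors are remembered. Proposition 1 shows that the conclusion can fail both for a cruder merging rule and for a particle filter with far more Kalman filters.

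The results have several limits. The model is assumed correct and the inputs deterministic. The initial covariance must be of order $\varepsilon$, which excludes both a diffuse prior and the exactly known $x_0$ of [1]. The constants have not been optimized, so the bounds are not numerical guarantees for a particular battery. Theorem 2 concerns Bayesian order selection and makes no claim about BIC. Finally, nothing is proved for an infinite horizon at fixed $\varepsilon$, for degenerate process noise, or for states that move quickly.
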